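# SECOND-ORDER THEORY FOR THE KOLMOGOROV–SMIRNOV STATISTIC AND ITS DEPENDENT WILD BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

We determine the term of order $n^{-1/2}$ in the distribution of the Kolmogorov–Smirnov statistic of a time series, and in the level of its dependent wild bootstrap test. The observations are assumed to be conditionally independent given a rapidly mixing latent process, with smooth, non-degenerate conditional densities. This covers Gaussian ARMA processes with positive spectral density and Markov chains with a smooth positive copula density. The correction to the limit law is a shift by $1/(6\sqrt n)$, whatever the dependence within this class. For Gaussian multipliers with a smooth covariance, a bandwidth exponent strictly between $1/4$ and $1/2$, and any fixed number of replicates, the bootstrap test over-rejects at the exact order $n^{-1/2}$. Adding $0.4159\ldots/\sqrt n$ to its critical value makes it second-order accurate.

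## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be stationary observations with a continuous distribution function $F$ and empirical distribution function $F_n$. Put $G_n=\sqrt n(F_n-F)$ and $T_n=\sup_x|G_n(x)|$. Under weak dependence, $T_n$ converges to the supremum of a Gaussian process, whose distribution function $H$ involves the dependence at all lags. Doukhan, Lang, Leucht and Neumann (2015) proved that the dependent wild bootstrap of Shao (2010) estimates $H$ consistently. They left rates and the choice of the bandwidth open. In their simulations the test rejected too often in almost every design, including those with independent data, and they attributed this to the underestimation of covariances.

Explaining and removing such an error calls for a second-order theory. For smooth functions of means, this theory is due to Götze and Hipp (1983) and, for the block bootstrap, Götze and Künsch (1996). It does not apply to suprema. For independent data, expansions of Kolmogorov–Smirnov distributions go back to Smirnov (1944); see Pelz and Good (1976) for the two-sided statistic. They rest on exact formulae that are lost under dependence.

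For dependent data, the available results are upper bounds. Dedecker, Merlevède and Rio (2013, 2014) constructed Gaussian couplings, the second with error $n^{-1/6}$ up to logarithms. See Cattaneo, Masini and Underwood (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026) for recent bounds in Gaussian approximation. Bücher and Kojadinovic (2016) selected the bandwidth through the error of the covariance estimate, and Shao and Politis (2013) calibrated bands by a second round of resampling. To our knowledge, the leading error has not been identified for $T_n$ under dependence, or for a bootstrap test based on it.

We identify both, under assumptions (A1) and (A2) below. Theorem 2.1 states that
$$P(T_n\le c)=H\Big(c+\frac1{6\sqrt n}\Big)+O(n^{-0.52})$$
uniformly in $c$. Thus dependence changes the limit law but leaves the first correction as it is for independent data. For the bootstrap statistic, under (A3), the constant $1/6$ is replaced by
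$$\rho=-\zeta(1/2)/\sqrt{2\pi}=0.58259\ldots,$$
where $\zeta$ is Riemann's zeta function. The mismatch causes over-rejection that is unrelated to covariance estimation. Both constants are universal, so the error can be removed without estimating anything (Theorem 3.1).

The constants are mean overshoots. Correcting a Brownian approximation by shifting the boundary is an idea of Chernoff (1965) and Siegmund (1979); see also Broadie, Glasserman and Kou (1997). Our use of a value function follows the approach of Gobet and Menozzi (2010) to stopped diffusions. Here the limit process is in general not Markov, so the state must be a whole function. Moreover, the critical value depends on the data. We handle this by deforming the sample in a way that shifts $T_n$ and leaves every bootstrap statistic unchanged.

Sections 2 and 3 contain the results, Section 4 gives applications, and Section 5 contains the proofs.

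## 2. ASSUMPTIONS, THE KOLMOGOROV–SMIRNOV STATISTIC

Put $U_t=F(X_t)$. We assume

**(A1)** $F$ is continuous. There is a strictly stationary process $Y=(Y_t)_{t\in\mathbb Z}$ in a Polish space $\mathbb Y$, absolutely regular with $\beta(r)=O(r^{-p})$ for every $p$, such that the $U_t$ are independent given $Y$. The conditional density $f_t=f(\cdot\mid Y_t)$ of $U_t$ is positive and infinitely differentiable on $(0,1)$.

Write $\bar F_t(u)=\int_u^1f_t$. The next condition allows polynomial singularities at the endpoints.

**(A2)** There is a constant $C$ with the following properties.

(i) For each $j\ge1$, $|(\log f_t)^{(j)}(u)|\le M_j(Y_t)\{u(1-u)\}^{-Cj}$, where $M_j(Y_0)$ has moments of all orders.

(ii) For all small $\delta>0$ and all $u\in[\delta,1-\delta]$, $E[f_0(u)\bar F_0(1-\delta)]\ge\delta^C$.

The latent process is used only in the proofs. It need not be known or estimated.

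By Rio (1998), the empirical process of the $U_t$ converges to a continuous centered Gaussian process $G$ with covariance $\sum_r\operatorname{cov}(\mathbb 1(U_0\le x),\mathbb 1(U_r\le y))$. Let $H$ be the distribution function of $T=\|G\|_\infty$.

**Theorem 2.1.** Suppose that (A1) and (A2) hold. Then $H$ has bounded derivatives of all orders, and
$$\sup_c\Big|P(T_n\le c)-H(c)-\frac{H'(c)}{6\sqrt n}\Big|=O(n^{-0.52}).$$

**Remark 1.** In particular, $\sqrt n\sup_c|P(T_n\le c)-H(c)|\to\|H'\|_\infty/6$, so the exact rate of convergence is $n^{-1/2}$. The exponent $0.52$ has not been optimized. The constant $1/6$ is sensitive to ties: it doubles if each member of an independent sample is recorded twice.

## 3. THE LEVEL OF THE DEPENDENT WILD BOOTSTRAP TEST

### 3.1. Methodology and basic assumptions

Let $\varepsilon^{(1)},\dots,\varepsilon^{(B)}$ be independent copies of a multiplier sequence $(\varepsilon_t)_{t\le n}$, independent of the data. The bootstrap statistics are
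$$T_b^*=\sup_x\Big|n^{-1/2}\sum_{t=1}^n\{\mathbb 1(X_t\le x)-F_n(x)\}\varepsilon_t^{(b)}\Big|,\qquad b=1,\dots,B.$$
They depend on the data only through the ranks. Let $T^*_{(k)}$ be the $k$th smallest. The usual test rejects if $T_n>T^*_{(k)}$ and has nominal level $\gamma=1-k/(B+1)$. We assume

**(A3)** The multipliers are stationary, centered and Gaussian. Their covariance function satisfies
$$A_n(0)=1,\qquad \sum_{r<n}|A_n(r)|=O(l_n),\qquad 1-A_n(1)=O(l_n^{-2}),$$
where $n^{1/4+\eta}\le l_n\le n^{1/2-\eta}$ for some $\eta>0$.

The covariance conditions hold for moving averages with triangular weights, the variant DWB3 of Doukhan et al. (2015).

### 3.2. Second-order asymptotics

The main step is a joint expansion in an integrated sense. Let $\sigma_b^2=n^{-1}\sum_t(\varepsilon_t^{(b)}-\bar\varepsilon^{(b)})^2$ and $H_n^*(c)=EH(c/\sigma_1+\rho/\sqrt n)$. All probabilities below refer jointly to the data and the multipliers.

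**Proposition 3.1.** Suppose that (A1)–(A3) hold and fix $J\ge0$. There is a constant $C$ such that, for every small $\alpha>0$,
$$\iint_{[0,n^\alpha]^2}\Big|P\big(T_n\le c_0,\ T_b^*\le c\text{ for }1\le b\le J\big)-H\Big(c_0+\frac1{6\sqrt n}\Big)H_n^*(c)^J\Big|\,dc_0\,dc$$
is $O\big(n^{C\alpha}(n^{-1/2-1/48}+l_n^{-2}+l_n/n)\big)$. For $J=0$, (A3) is not needed and the terms with $l_n$ are absent.

To compare $T_n$ with a random critical value, we also need $T_n$ to be smoothly distributed given the ranks.

**Lemma 3.1.** Suppose that (A1) and (A2) hold. For every small $\iota>0$ there are $\iota'\in(0,\iota)$ and $C<\infty$ such that
$$\sup_{|\omega|\ge n^\iota}\big|E[Ve^{i\omega T_n}]\big|\le C\{P(T_n\le n^{-\iota'})+n^{-1}\}$$
for every function $V$ of the ranks and the multipliers with $|V|\le1$.

**Theorem 3.1.** Suppose that (A1)–(A3) hold. Fix $1\le k\le B$ and $\theta\in\mathbb R$, and let $T_{(k)}$ be the $k$th smallest of $B$ independent copies of $T$. Then, for some $\kappa>0$,
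$$P\Big(T_n>T^*_{(k)}+\frac\theta{\sqrt n}\Big)=\gamma+\frac{\rho-1/6-\theta}{\sqrt n}\,EH'(T_{(k)})+O(n^{-1/2-\kappa}),$$
and $EH'(T_{(k)})>0$.

Hence the usual test, with $\theta=0$, is oversized for all large $n$. With
$$\theta_0=\rho-1/6=0.41593\ldots,$$
the error in level is $O(n^{-1/2-\kappa})$.

**Remark 2.** The leading term is the same for every bandwidth allowed by (A3), so tuning within this range cannot remove it. The theorem does not cover the idealized test with $B=\infty$. Nor does it cover multipliers with $1-A_n(1)\asymp1/l_n$, such as the autoregressive ones.

## 4. APPLICATIONS

### 4.1. Gaussian processes and noisy signals

Let $(X_t)$ be a Gaussian ARMA process with positive spectral density, standardized to have mean zero and variance one. For small $\sigma>0$ we can write $X_t=Y_t+\sigma\xi_t$. Here the $\xi_t$ are i.i.d. standard normal and $Y$ is an independent Gaussian ARMA process, which is geometrically absolutely regular (Mokkadem, 1988). With $z=F^{-1}(u)$,
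$$\log f_t(u)=-(z-Y_t)^2/(2\sigma^2)+z^2/2-\log\sigma.$$
This gives (A2)(i) with $M_j(y)=C_j(1+|y|)$.

The expectation in (A2)(ii) equals $P(X'>F^{-1}(1-\delta)\mid X=z)$ for a standard normal pair with correlation $1-\sigma^2$. It is bounded below by a power of $\delta$. Thus the AR(1) models simulated by Doukhan et al. (2015) are covered. A similar calculation applies to any bounded signal $Y$ that mixes as in (A1), observed with independent Gaussian noise.

### 4.2. Markov chains

Let $(U_t)$ be a stationary Markov chain whose transition density $p$ is positive and $C^\infty$ on $[0,1]^2$. We show that (A1) and (A2) hold.

Extend $p$ smoothly to a slightly larger square on which $p\ge2\epsilon>0$. Approximate $p-\epsilon$ there in $C^3$ by a Bernstein polynomial. On $[0,1]^2$ the remainder can be written as $\sum c_{ij}\phi_i(x)\phi_j(y)$, with sines and cosines $\phi_i$, rapidly decreasing coefficients and $\sum|c_{ij}|\le\epsilon/4$. The identity
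$$c\,\phi\phi'+4|c|=2|c|\sum_\pm(1\pm\phi/2)(1\pm\operatorname{sgn}(c)\phi'/2)$$
now gives $p(x,y)=\sum_\nu\omega_\nu a_\nu(x)b_\nu(y)$. The weights are nonnegative and decrease rapidly. The factors are uniformly bounded above and below, and their derivatives grow polynomially in $\nu$.

Label the transition $(U_t,U_{t+1})$ by $\nu_t$, with probabilities proportional to these summands, and put $Y_t=(\nu_{t-1},\nu_t)$. This process is geometrically absolutely regular. Given $Y$, the $U_t$ are independent with densities proportional to $b_{\nu_{t-1}}a_{\nu_t}$, and both assumptions follow.

### 4.3. Confidence bands

Under (A1)–(A3), the band
$$F_n(x)\pm\big(T^*_{(k)}/\sqrt n+\theta_0/n\big),\qquad x\in\mathbb R,$$
covers $F$ with probability $1-\gamma+O(n^{-1/2-\kappa})$.

To indicate the size of the correction, take independent data, $n=240$, $\gamma=0.1$ and large $B$. The leading term in Theorem 3.1 with $\theta=0$ is then about $0.013$.

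## 5. PROOFS

### 5.1. Conventions and elementary bounds

We may assume $X_t=U_t$. Put $\delta=n^{-\alpha}$, $a=1-\delta$ and $a'=1-\delta/2$. A quantity is *negligible* if it is $O(n^{-K})$ for all $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We write $A=\tilde O(r_n)$ if $\|A\|_p\le C_p\delta^{-C}r_n$ for every $p$, where the exponent $C$ depends on neither $p$ nor $\alpha$. Such bounds are preserved under maxima over polynomially many variables.

Put $w_t^0=1$ and $w_t^b=(\varepsilon_t^{(b)}-\bar\varepsilon^{(b)})/\sigma_b$ for $b\ge1$, and define
$$G^b(x)=n^{-1/2}\sum_tw_t^b\{\mathbb 1(U_t\le x)-x\}.$$
Then $T_n=\|G^0\|_\infty$ and $T_b^*=\sigma_b\|G^b\|_\infty$. For $b\ge1$ the weights sum to zero, so $G^b$ moves only by jumps.

*The multipliers.* Let $\Omega_b$ be the event that

- $1/2\le\sigma_b\le2$ and $\max_t|w_t^b|\le\log n$;
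- $\max_t|w_{t+1}^b-w_t^b|\le l_n^{-1}\log n$;
- the empirical distribution function of the $w_t^b$ is uniformly within $n^{-1/8}$ of the standard normal one.

The covariance matrix of the multipliers has norm $O(l_n)$. Gaussian concentration therefore shows that $\Omega_b$ holds w.o.p. For the third property, approximate indicators by functions with Lipschitz constant $(n/l_n)^{1/4}$. Unless we explicitly average over them, the multipliers are fixed in $\bigcap_b\Omega_b$, and bounds are uniform on this set.

Let $a_r^{bb'}=n^{-1}\sum_tw_t^bw_{t+r}^{b'}$, summing over $t$ with $1\le t,t+r\le n$. Then $a_0^{bb}=1$, and $a_0^{0b}=0$ for $b\ge1$. For $|r|\le1/\delta$ and $b\ge1$,
$$a_r^{00}-1=\tilde O(n^{-1}),\qquad a_r^{0b}=\tilde O(n^{-1}),\qquad a_r^{bb}-1=\tilde O(l_n^{-2}+n^{-1}).\tag{5.1}$$

The remaining entries are larger, but their effect is small on average. Let $\mathcal Z$ be independent of the multipliers. Let $V_0,\dots,V_J$ be $\tilde O(1)$, where $V_0$ is a function of $\mathcal Z$, and $V_b$ is a function of $(\mathcal Z,\varepsilon^{(b)})$ that vanishes off $\Omega_b$. For distinct $b,b'\ge1$, averaging also over the multipliers gives
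$$E\Big[a_r^{bb'}\prod_iV_i\Big]=\tilde O(l_n/n).\tag{5.2}$$
Indeed, the replicates are independent given $\mathcal Z$. Testing against unit vectors and using Cauchy–Schwarz shows that $E[w^bV_b\mid\mathcal Z]$ has squared Euclidean norm at most $Cl_nE[V_b^2\mid\mathcal Z]$.

*The data.* The pairs $(U_t,Y_t)$ mix at the same rate as $Y$. Take $q=\lceil n^\iota\rceil$ with any $\iota>0$. By the coupling of Berbee (1979), each residue class modulo $q$ agrees w.o.p. with an independent sequence. Hence, for centered functions $\xi_t$ of $(U_t,Y_t)$ with values in a Hilbert space,
$$\max_t\|\xi_t\|=\tilde O(1)\quad\Longrightarrow\quad\Big\|n^{-1/2}\sum_t\xi_t\Big\|=\tilde O(1).\tag{5.3}$$
The same coupling with $q=\lceil n^{\iota/10}\rceil$ and Bernstein's inequality on a grid show that, w.o.p.,
$$\sup_{|x-y|\le h}|G^b(x)-G^b(y)|\le h^{1/3}\qquad\text{for }n^{-1}\le h\le n^{-\iota}.\tag{5.4}$$
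In particular $\|G^b\|_\infty\le n^\iota$ w.o.p. Both statements also hold for $G$, whose increments have variance $O(|x-y|^{4/5})$.

*The conditional densities.* Define
$$\lambda_t=f_t/\bar F_t,\qquad \hat\lambda_t(x)=\mathbb 1(U_t\ge x)\lambda_t(x),\qquad e_t(x,y)=\bar F_t(y)/\bar F_t(x)\quad(y\ge x).$$
On $[\delta/2,a']$, (A2)(i) shows that $f_t$ changes by a bounded factor over distances $\delta^C/(1+M_1(Y_t))$. Hence $f_t\le\lambda_t=\tilde O(1)$. It follows that each derivative of $f_t$, $\lambda_t$ and $e_t$ is uniformly $\tilde O(1)$ there. By conditional independence, all subintervals of $[\delta,a]$ of length $h\ge1/n$ contain $\tilde O(nh)$ observations.

We pass between $C^K$ norms and Sobolev norms by increasing $K$. A multilinear form that is bounded in $C^K$ also acts on smooth functions of several variables, by extension and Fourier expansion. Our intervals have length at least $\delta/2$, so these operations cost only powers of $\delta^{-1}$.

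### 5.2. Odd and even functionals

The following lemma uses the method of Stein (1972) and Tikhomirov (1980).

**Lemma 5.1.** Let $S=n^{-1/2}\sum_t\xi_t$ be as in (5.3), with covariance $\Sigma_n$. Let $Q$ be an independent centered Gaussian vector with covariance $\Sigma$ and $\|Q\|=\tilde O(1)$. Put $W_s=\sqrt sS+\sqrt{1-s}\,Q$. Suppose that $\|D^j\Phi(z)\|\le L(1+\|z\|)^C$, for $0\le j\le3$ in (a) and for $0\le j\le6$ in (b).

(a) If $\Phi$ is odd, then $E\Phi(W_s)=\tilde O(Ln^{-1/2})$ for $0\le s\le1$.

(b) If $\Phi$ is even, then
$$E\Phi(S)-E\Phi(Q)=\frac12\int_0^1ED^2\Phi(W_s)[\Sigma_n-\Sigma]\,ds+\tilde O(L/n).$$

*Proof.* Put $q=\lceil1/\delta\rceil$. Let $\Upsilon$ be a random $j$-tensor determined by a time interval of length $O(q)$. Let $\Delta=\tilde O(n^{-1/2})$ be the part of $\sqrt sS$ coming from times within distance $q$ of this interval.

Up to $2\beta(q)$ in total variation, $W_s-\Delta$ and $\Upsilon$ are independent. So $ED^j\Phi(W_s-\Delta)[\Upsilon-E\Upsilon]$ is $L$ times a negligible quantity. Taylor expansion at $W_s$ gives
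$$ED^j\Phi(W_s)[\Upsilon]=ED^j\Phi(W_s)[E\Upsilon]-\sum_{i=1}^{3-j}\frac{(-1)^i}{i!}ED^{j+i}\Phi(W_s)[(\Upsilon-E\Upsilon)\otimes\Delta^{\otimes i}],$$
up to a remainder involving $D^4\Phi$. The new tensors are again determined by intervals of length $O(q)$.

Start with $\Upsilon=\xi_t/\sqrt n$, iterate, and sum over $t$. This yields
$$ED\Phi(W_s)[S]=\sqrt s\,ED^2\Phi(W_s)[\Sigma_n]+s\,ED^3\Phi(W_s)[\Theta]+\tilde O(L/n),$$
where $\Theta$ is deterministic with projective norm $\tilde O(n^{-1/2})$. Stopping one order earlier replaces the last two terms by $\tilde O(Ln^{-1/2})$ and uses three derivatives. Also, by Gaussian integration by parts,
$$\frac d{ds}E\Phi(W_s)=\frac1{2\sqrt s}ED\Phi(W_s)[S]-\frac12ED^2\Phi(W_s)[\Sigma].$$

Taking $\Sigma=\Sigma_n$ proves (a) for $s=1$, since $E\Phi(Q)=0$. For general $s$, apply this to the odd function $z\mapsto E\Phi(\sqrt sz+\sqrt{1-s}\,Q)$. For (b), apply (a) to the odd function $D^3\Phi(\cdot)[\Theta]$. □

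### 5.3. The Gaussian value function

Let $\mathbb W$ be white noise on $(0,1)\times\mathbb Y$ with control measure $dr\,P^{Y_0}$. Regarding $f_0$ and $e_0$ as functions on $\mathbb Y$, define
$$Z_x(y)=\int_{[x,y]\times\mathbb Y}\sqrt{f_0(r)}\,e_0(r,y)\,d\mathbb W,\qquad C_x(y,y')=E[f_0(x)e_0(x,y)e_0(x,y')].$$
Since $Ef_0=1$, integration gives
$$EZ_x(y)Z_x(y')=(y\wedge y'-x)-\int_x^y\!\int_x^{y'}K_x,\qquad K_x(r,r')=E\frac{f_0(r)f_0(r')}{\bar F_0(x)}.$$
On $L^2[x,a']$, Cauchy–Schwarz and (A2)(ii) give
$$0\le\langle g,K_xg\rangle\le E\Big[(1-\bar F_0(a'))\int g^2f_0\Big]\le(1-\delta^C)\|g\|^2.\tag{5.5}$$

Let $\mathcal F_x$ be generated by $Y$ and the events $\{U_t\le y\}$ with $y\le x$. For $y\ge x$,
$$\xi_{t,x}(y):=E[\mathbb 1(U_t\le y)-y\mid\mathcal F_x]=1-y-\mathbb 1(U_t>x)e_t(x,y).$$
The residuals are conditionally independent and centered, and have the covariance of $Z_x$. Therefore
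$$G\overset d=Q_x+Z_x\quad\text{on }[x,a'],\tag{5.6}$$
where $Q_x$ is an independent centered Gaussian process with the long-run covariance of $(\xi_{t,x})_t$.

Use (5.5) with a fixed $\delta$ on $[1/3,2/3]$. By Anderson's inequality and (5.6), $H(c)\le C\exp(-1/(Cc^2))$. Hence
$$H(n^{-\iota})\text{ is negligible for every }\iota>0.\tag{5.7}$$

Let $\chi(z)=\chi_0(z/\delta^{1/3})$, where $0\le\chi_0\le1$ is smooth and even, equals one on $[-2,2]$, and vanishes outside $[-3,3]$. For $x\in[\delta,a]$, $c\in[\delta^{1/4}/2,3/\delta]$ and $m\in C^\infty[x,a']$, put
$$u_x(m;c)=E\Big[\chi(m(a)+Z_x(a));\ \sup_{x\le y\le a}|m(y)+Z_x(y)|<c\Big].$$
This function is even in $m$ and vanishes if $|m(x)|\ge c$.

**Lemma 5.2.** The function $u$ is smooth in $(x,m)$ on $\{|m(x)|\le c\}$, up to the boundary. For each $i,j$ there are $C,K$ such that
$$|\partial_x^iD^ju_x(m;c)[h_1,\dots,h_j]|\le C\delta^{-C}(1+\|m\|_{C^K})^C\prod_{r\le j}\|h_r\|_{C^K}.$$
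Moreover,
$$\partial_xu_x+\tfrac12D^2u_x[C_x]=0.\tag{5.8}$$

*Proof.* Write $v(x,y,h)=u_x(y+h(\cdot-x);c)$, where $h(0)=0$. Call derivatives in $(x,h)$ *tangential*. We bound these first and then recover the derivatives in $y$ from the equation.

For $|x-x_0|<\delta/8$, work on $[0,t_0]$ with $t_0=a-x_0+\delta/4$. Let $\mathsf K$ be the operator with kernel $K_x(x+\cdot,x+\cdot)$, and put $\mathsf A=\mathsf K(I-\mathsf K)^{-1}$. We have $\mathsf A=\mathsf K+\mathsf K^2+\mathsf K\mathsf A\mathsf K$. By (5.5), $\mathsf A$ therefore has a kernel that is smooth in all variables, including $x$, with each derivative bounded by a power of $\delta^{-1}$. The derivatives of $\log\det(I-\mathsf K)$ obey the same bounds.

The law of $h+Z_x(x+\cdot)$ has the following density with respect to that of a Brownian motion $W$:
$$\Lambda=\det(I-\mathsf K)^{-1/2}\exp\Big\{\langle h',\dot W\rangle-\tfrac12\|h'\|^2-\tfrac12\langle\dot W-h',\mathsf A(\dot W-h')\rangle\Big\}.$$
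The pairings are defined pathwise by integration by parts. If $\tau_y$ is the exit time of $y+W$ from $(-c,c)$, then
$$v=E[\Lambda\,\chi(y+W_{t\wedge\tau_y})]\quad\text{at }t=a-x.$$

At fixed $t$, tangential differentiation multiplies $\Lambda$ by a polynomial $\mathsf p$ in $\dot W$ with smooth kernels. Itô's formula and Gaussian integration by parts give
$$\partial_tE[\mathsf p\Lambda\,\chi(y+W_{t\wedge\tau_y})]=E\big[\tfrac12\mathsf p\Lambda\,\chi''(y+W_{t\wedge\tau_y})+\mathcal D_t(\mathsf p\Lambda)\,\chi'(y+W_{t\wedge\tau_y})\big].$$
The Malliavin derivative $\mathcal D_t(\mathsf p\Lambda)$ is again such a polynomial times $\Lambda$, and it is smooth in $t$.

Thus every tangential derivative is a finite sum of terms $E[\mathsf p\Lambda\chi^{(r)}]$. Each is continuous and bounded by $\|\chi^{(r)}\|_\infty E|\mathsf p(h+Z_x(x+\cdot))|$, which is a bound of the required form.

Next, on $[x+s,a']$ we have $Z_x=N_s+Z_{x+s}$. The two summands are independent, and $N_s$ is smooth with covariance $\int_x^{x+s}C_r\,dr$. If $|m(x)|<c$, an exit before time $x+s$ has probability $o(s)$. Hence
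$$u_x(m)=Eu_{x+s}(m+N_s)+o(s),$$
locally uniformly in $m(x)$. Integrate against a test function in $y=m(x)$. The result is smooth in all variables, so Taylor expansion proves (5.8) as an identity of distributions in $y\in(-c,c)$.

Put $\tilde e=e_0(x,x+\cdot)-1$. In terms of $v$, the equation reads
$$\tfrac12\partial_y^2v+\partial_y\mathcal T_1v+\mathcal T_2v=0,$$
where
$$\mathcal T_1v=h'(0)v+D_hv[Ef_0(x)\tilde e],$$
$$\mathcal T_2v=\partial_xv+D_hv[h'-h'(0)]+\tfrac12E\big(f_0(x)D_h^2v[\tilde e,\tilde e]\big).$$
Both operators are tangential. Integrating once gives
$$\tfrac12\partial_yv=-\mathcal T_1v-\int_0^y\mathcal T_2v+k(x,h),$$
where $k$ is determined by $\int_{-c}^c\partial_yv\,dy=0$.

Suppose that all tangential derivatives have $r$ continuous derivatives in $y$ on $[-c,c]$, with the required bounds. The last identity shows that they then have $r+1$. Induction completes the proof. □

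### 5.4. Proof of Proposition 3.1

It suffices to integrate over $c_0,c\in[\delta^{1/4},1/\delta]$. Indeed, by (5.7) the main term is negligible if one argument is at most $2\delta^{1/4}$, and the probability is monotone in each argument.

For $b\ge1$ put $c_b=c/\sigma_b$, $\bar c_b=c_b+\rho/\sqrt n$ and $s_b=0$. Put $s_0=1/(6\sqrt n)$ and $\bar c_0=c_0+s_0$. Define
$$\mathcal U_x(m)=\prod_{b=0}^Ju_x(m^b-s_b;\bar c_b).$$
Thus the band for coordinate $0$ is $[-c_0,\,c_0+1/(3\sqrt n)]$, and every other band is widened by $\rho/\sqrt n$ on each side.

*Step 1: decomposition.* Let $m_x^b=n^{-1/2}\sum_tw_t^b\xi_{t,x}$, so that $m_x^b(x)=G^b(x)$. This is a martingale in $x$. The vector $m_x$ jumps by
$$\Delta_t=n^{-1/2}\big(w_t^be_t(x,\cdot)\big)_b$$
at rate $\hat\lambda_t(x)$, and between jumps it has velocity $-\sum_t\hat\lambda_t\Delta_t$. Its variation in any fixed $C^K$ norm over an interval of length $h\ge1/n$ is $\tilde O(\sqrt nh)$. Applying (5.3) on a grid gives $\sup_x\|m_x\|_{C^K[x,a']}=\tilde O(1)$.

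Let $\tau=\inf\{x\ge\delta:|G^b(x)|>c_b\text{ for some }b\}$. By (5.4), w.o.p. all $|G^b|$ are at most $(2\delta)^{1/3}$ outside $[2\delta,1-2\delta]$. Hence
$$\Pi:=P(\|G^b\|_\infty\le c_b\text{ for all }b)=E[\mathbb 1(\tau>a)\mathcal U_a(m_a)]$$
up to a negligible error.

Follow $\mathbb 1(\tau>x)\mathcal U_x(m_x)$ from $\delta$ to $a$. At a jump before $\tau$, its increment is
$$\mathcal J=\sum_{j=1}^3\frac1{j!}D^j\mathcal U_x(m_{x-})[\Delta_t^{\otimes j}]$$
up to $\tilde O(n^{-2})$. The only possible continuous exit is that of $G^0$ at $-c_0$, where $\mathcal U$ vanishes. If there is an exit by a jump in $(\delta,a]$, put $\mathcal E=\mathcal U_\tau(m_{\tau-})+\mathcal J$. Otherwise put $\mathcal E=0$.

Compensating the jumps and using (5.8), we obtain
$$\Pi=E\mathcal U_\delta(m_\delta)+\int_\delta^aE[\mathbb 1(\tau>x)R_x]\,dx-E\mathcal E+\tilde O(n^{-1}),\tag{5.9}$$
where
$$R_x=\tfrac12D^2\mathcal U_x(m_x)\Big[\sum_t\hat\lambda_t\Delta_t^{\otimes2}-I\otimes C_x\Big]+\tfrac16D^3\mathcal U_x(m_x)\Big[\sum_t\hat\lambda_t\Delta_t^{\otimes3}\Big].$$

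*Step 2: the initial term.* The function
$$\Phi(m)=\prod_b\chi(m^b(\delta))\,u_\delta(m^b;\bar c_b)$$
is smooth on the whole space and even. W.o.p., $\mathcal U_\delta(m_\delta)=\Phi(m_\delta-s)$, where $s=(s_b)_b$. By Taylor expansion and Lemma 5.1(a), removing $s$ changes the expectation by $\tilde O(n^{-1})$.

Apply Lemma 5.1(b), with $Q$ consisting of independent copies of $Q_\delta$. By (5.6) and (5.4), $E\Phi(Q)=\prod_bH(\bar c_b)$ up to a negligible error, for almost all $(c_0,c)$. The $(b,b')$ block of the covariance difference is
$$\sum_r\{a_r^{bb'}-\mathbb 1(b=b')\}\,E[\xi_{0,\delta}\otimes\xi_{r,\delta}].$$
Lags above $1/\delta$ are negligible by mixing. For the other lags use (5.1), or (5.2) when $b,b'\ge1$ are distinct. The latter applies because $\Phi$ is a product, once the tensor is represented by an independent copy of $(\xi_{0,\delta},\xi_{r,\delta})$.

After averaging over the multipliers, the initial term is therefore
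$$H(\bar c_0)H_n^*(c)^J+\tilde O(n^{-1}+l_n^{-2}+l_n/n).$$

*Step 3: the integral.* We have $E[\hat\lambda_t(x)\mid Y]=f_t(x)$. Thus the $(b,b')$ block of $\sum_t\hat\lambda_t\Delta_t^{\otimes2}$ equals $a_0^{bb'}C_x+n^{-1/2}S_x^{bb'}$, where $S_x$ is a normalized centered sum as in (5.3). Similarly,
$$\sum_t\hat\lambda_t\Delta_t^{\otimes3}=n^{-1/2}\Theta_x+\tilde O(n^{-1})$$
with a deterministic $\Theta_x=\tilde O(1)$. Consequently
$$R_x=\tfrac12\sum_{\substack{b,b'\ge1\\b\ne b'}}a_0^{bb'}D_bD_{b'}\mathcal U_x[C_x]+n^{-1/2}\Psi_x+\tilde O(n^{-1}),$$
where $\Psi_x=\frac12D^2\mathcal U_x[S_x]+\frac16D^3\mathcal U_x[\Theta_x]$. The indicator $\mathbb 1(\tau>x)$ factorizes over $b$. By (5.2), the first sum contributes $\tilde O(l_n/n)$ after averaging over the multipliers.

The function $\Psi_x$ is odd in $(m_x-s,S_x)$. To use this, we smooth the indicator. Let $\vartheta=n^{-1/30}$ and take a grid of mesh $\vartheta^3$ in $[\delta,x]$ that contains $x$. Let $0\le\phi\le1$ be smooth, zero below $2$ and one above $3$. Put
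$$\Xi=\prod_b\prod_{y\text{ in the grid}}\phi\big((c_b-|G^b(y)-s_b|)/\vartheta\big),$$
reading $G^b(x)$ as $m_x^b(x)$.

On the event (5.4), $\Xi\le\mathbb 1(\tau>x)$. Equality holds unless $\sup_{[\delta,x]}|G^b|$ is within $4\vartheta$ of $c_b$ for some $b$. For each sample, the set of such $(c_0,c)$ has measure $\tilde O(\vartheta)$.

The product $\Xi\Psi_x$ is an odd, globally smooth function of a normalized centered sum, shifted by $s$. Give the grid values the averaged Euclidean norm. Then the hypothesis of Lemma 5.1(a) holds with $L=\tilde O(\vartheta^{-12})$. Removing the shift and applying that lemma gives
$$E\,\Xi\Psi_x=\tilde O(\vartheta^{-12}n^{-1/2})=\tilde O(\vartheta).$$
Hence $\Psi_x$ contributes $\tilde O(n^{-1/2-1/30})$ to the integrated error.

*Step 4: the exit term.* We show that $E\mathcal E=\tilde O(n^{-1/2}/N)$, where $N=n^{1/48}$.

Consider an exit through the upper side of coordinate $b$. The lower sides for $b\ge1$ are treated in the same way. Put $\rho'=1/3$ if $b=0$ and $\rho'=\rho$ otherwise, and let
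$$z_x=\sqrt n(c_b-G^b(x)),\qquad \Gamma_x=-D_b\mathcal U_x(m_x)[1].$$
The function $\mathcal U$ vanishes on the face $z=-\rho'$. On this face its derivative in a direction $h$ is therefore $-\Gamma h^b(x)$. Just before the exit, $m$ is within $\tilde O(n^{-1/2})$ of the face. Taylor expansion gives
$$\mathcal E=n^{-1/2}\Gamma_{\tau-}(\rho'+z_\tau)+\tilde O(n^{-1}).\tag{5.10}$$
If any other coordinate exits at time $\tau$, then $\Gamma_{\tau-}=\tilde O(n^{-1/2})$, because $\mathcal U$ is a product. So we may sum (5.10) over the sides and treat each side separately.

The compensator of $g(z_x)$ has density $n\hat{\mathcal L}_xg(z_x)$, where
$$\hat{\mathcal L}_xg(z)=\int\{g(z-w)-g(z)\}\,\hat\mu_x(dw)+\mathbb 1(b=0)g'(z),$$
and $\hat\mu_x$ puts mass $\hat\lambda_t(x)/n$ at $w_t^b$. Let $\mu$ be the unit mass at $1$ if $b=0$, and the standard normal law otherwise. By (5.3) and the definition of $\Omega_b$,
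$$\sup_{x,w}|\hat\mu_x(-\infty,w]-\mu(-\infty,w]|=\tilde O(n^{-1/8})=\tilde O(N^{-6}).\tag{5.11}$$

Let $\mathcal L$ be the generator with $\mu$ in place of $\hat\mu_x$. Let $r(z)$ be the mean overshoot below zero of the corresponding Lévy process started at $z$, with $r(z)=-z$ for $z<0$. Its ladder heights are absolutely continuous with exponential moments, so $r(z)$ converges exponentially fast as $z\to\infty$ (Stone, 1965).

The limit is $\rho'$. For Gaussian jumps this is the constant of Chernoff (1965); see also Siegmund (1979). For $b=0$ the ladder heights are uniform on $(0,1)$ (Feller, 1971, Chapter XII), and the limit is their second moment divided by twice their mean, namely $1/3$.

Put $g=\rho'-r$. Then $g(z)=\rho'+z$ for $z<0$, $|g(z)|\le Ce^{-z/C}$ for $z\ge0$, and $\mathcal Lg=0$ on $[0,\infty)$. This equation also shows that $g$ is Lipschitz on $[0,\infty)$. Since $|w_t^b|\le\log n$, integration by parts and (5.11) give
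$$\sup_{x}\sup_{z\ge0}|\hat{\mathcal L}_xg(z)|=\tilde O(N^{-6}).\tag{5.12}$$

Let $\sigma$ be the first $x\ge\delta$ with $z_x\le N$, and $\tau'$ the first with $z_x<0$. Put $h=N^5/n$ and $\mathcal A=\{\delta<\sigma\le a-h\}$. W.o.p., $\sigma\le a$ implies $\mathcal A$. On $\mathcal A$ we have $z_\sigma\ge N-\log n$. We claim that
$$P(\mathcal A,\ \tau'>\sigma+h)=\tilde O(1/N).\tag{5.13}$$
To see this, let $\varsigma$ be the first exit of $z$ from $[0,N^2]$ after $\sigma$, capped at $\sigma+h$. Optional stopping for $z$, with (5.11), gives $P(\mathcal A,z_\varsigma>N^2)=\tilde O(1/N)$. W.o.p., $\hat{\mathcal L}_xz^2\ge1/2$ on $[0,N^2]$. So optional stopping for $z^2$ gives $nE[(\varsigma-\sigma);\mathcal A]=O(N^4)$. Markov's inequality proves (5.13).

Now let $V=\Gamma_\sigma\mathbb 1(\mathcal A,\sigma<\tau)$, which is $\mathcal F_\sigma$-measurable. On $[\sigma,(\sigma+h)\wedge\tau)$, the weight $\Gamma$ varies by $\tilde O(N^5n^{-1/2})$. In particular, $V$ itself is of this order if another coordinate exits during the window. The opposite side of coordinate $b$ is w.o.p. out of reach in this time. By (5.13), and then by optional stopping and (5.12),
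$$\begin{aligned}
E[\Gamma_{\tau-}(\rho'+z_\tau);\ \delta<\tau=\tau'\le a]
&=E[Vg(z_{\tau'\wedge(\sigma+h)})]+\tilde O(1/N)\\
&=E[Vg(z_\sigma)]+\tilde O(1/N)=\tilde O(1/N).
\end{aligned}$$
This is the required bound for $E\mathcal E$. Inserting Steps 2–4 into (5.9) proves the proposition. □

### 5.5. Proof of Lemma 3.1

Let $d=n^{-4\iota'}$, with $\iota'$ chosen below. Take a smooth $\varphi\ge0$ supported in $[-1,1]$ whose integer translates sum to one. For $z=(z_i)$ with $|z_i|\le1$, put
$$\psi_z(x)=\sum_{2d\le id\le1-2d}z_i\,\varphi(x/d-i).$$
For $|s|\le1$ and large $n$, the map $x\mapsto x+s\psi_z(x)/\sqrt n$ is an increasing diffeomorphism of $[0,1]$. Applying it to the sample leaves $V$ unchanged and turns $T_n$ into $\|G^0-s\psi_z\|_\infty$. Hence
$$q_z(s):=E\big[Ve^{i\omega\|G^0-s\psi_z\|_\infty}\big]=E[Ve^{i\omega T_n}L_s],$$
where $L_s$ is the likelihood ratio of the transformed sample given $Y$.

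By (A2)(i), $\partial_s^j\log L_s$ is a sum of $n$ terms. Each is bounded by $n^{-j/2}d^{-C_1j}$ times a function of $Y_t$ with all moments, where $C_1\ge1$ does not depend on $j$. For $j=1$, the terms are conditionally independent and centered under the transformed law. It follows that $E|\partial_s^KL_s|\le C_Kd^{-C_1K}$ for every $K$.

Put $\epsilon=d^{C_1+1}$ and choose $K$ with $d^K\le n^{-1}$. Taking a $K$th finite difference gives
$$E[Ve^{i\omega T_n}]=\sum_{j=1}^K(-1)^{j+1}\binom Kjq_z(j\epsilon)+O(n^{-1}),\tag{5.14}$$
uniformly in $z$, $\omega$ and $V$. Average this over independent $z_i$ with a fixed smooth density supported in $[-1,1]$.

Fix a sample that satisfies (5.4) at scale $3d$ and has $T_n>d^{1/4}$. Put $v_i=\operatorname{sgn}G^0(id)$. The set $\{|G^0|\ge T_n/2\}$ lies in $[3d,1-3d]$, and $\psi_v=\operatorname{sgn}G^0$ on it. Since $K\epsilon=o(d^{1/4})$, this set determines the supremum $\|G^0-j\epsilon\psi_z\|_\infty$.

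As a function of $z$, that supremum therefore has constant slope $-j\epsilon$ in direction $v$. There are at most $1/d$ coordinates. Integrating by parts $K$ times in direction $v$ yields
$$\big|E_ze^{i\omega\|G^0-j\epsilon\psi_z\|_\infty}\big|\le C_K(d\epsilon|\omega|)^{-K}.$$
Choose $\iota'$ so that $d^{-C_1-3}=n^\iota$. The bound is then $O(n^{-1})$ for $|\omega|\ge n^\iota$. The remaining samples contribute at most $2^KP(T_n\le n^{-\iota'})$ to (5.14), up to a negligible term. □

### 5.6. Proofs of the theorems

*Proof of Theorem 2.1.* Put $r_n=n^{-1/2-1/49}$ and $\tilde T_n=T_n+1/(6\sqrt n)$. Apply Proposition 3.1 with $J=0$ and small $\alpha$. The tails are negligible by (5.4) and (5.7), so
$$\int|P(\tilde T_n\le c)-H(c)|\,dc=O(r_n).$$
It follows that
$$|Ee^{i\omega\tilde T_n}-Ee^{i\omega T}|\le C|\omega|r_n.\tag{5.15}$$
Monotonicity and (5.7) also give $P(T_n\le n^{-\iota'})=O(n^{\iota'}r_n)$. By Lemma 3.1,
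$$\sup_{|\omega|\ge n^\iota}|E[Ve^{i\omega T_n}]|=O(n^\iota r_n).\tag{5.16}$$

For large $|\omega|$, take $V=1$ and $n=\lfloor|\omega|^{1/\iota}\rfloor$ in (5.15) and (5.16). This gives $|Ee^{i\omega T}|\le C_\iota|\omega|^{1-1/(2\iota)}$. As $\iota$ is arbitrarily small, $H$ has bounded derivatives of all orders.

Now apply Esseen's smoothing inequality (Feller, 1971, Section XVI.3) with frequency cutoff $n$. Use (5.15) below $n^\iota$ and (5.16) above it. Then
$$\sup_c|P(\tilde T_n\le c)-H(c)|=O(n^\iota r_n\log n),$$
which is $O(n^{-0.52})$ for small $\iota$. Taylor expansion of $H$ completes the proof. □

*Proof of Theorem 3.1.* Both $E\sigma_1^2-1$ and $E(\sigma_1^2-1)^2$ are $O(l_n/n)$. Since $H$ is smooth, expansion on $\Omega_1$ gives
$$H_n^*(c)=H(c+\rho/\sqrt n)+\tilde O(l_n/n),\qquad 0\le c\le n^\alpha.$$

The indicator of $\{T^*_{(k)}\le c\}$ is a linear combination of products of the indicators of $\{T_b^*\le c\}$. By Proposition 3.1 and (A3), for small $\alpha$ there is thus a $\kappa_1\in(0,1/49)$ with the following property. The distribution functions of
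$$(T_n,\ T^*_{(k)})\qquad\text{and}\qquad\Big(T-\frac1{6\sqrt n},\ T_{(k)}-\frac\rho{\sqrt n}\Big)$$
differ by $O(n^{-1/2-\kappa_1})$ in $L^1([0,n^\alpha]^2)$, where $T$ and $T_{(k)}$ are independent. All four variables lie in $[0,n^\alpha/2]$ w.o.p.

Put
$$D_n=T_n-T^*_{(k)}-\theta_0/\sqrt n,\qquad D=T-T_{(k)}.$$
Insert a smooth cutoff between $n^\alpha/2$ and $n^\alpha$ and integrate by parts in both variables. This gives
$$|Ee^{i\omega D_n}-Ee^{i\omega D}|\le C(1+|\omega|)^2n^{-1/2-\kappa_1}.$$
We use this bound for $n^{-2}\le|\omega|\le n^\iota$. For smaller $|\omega|$, the difference is $O(n|\omega|)$ by first moments. For larger $|\omega|$, we use (5.16) with $V=e^{-i\omega T^*_{(k)}}$, which is a function of the ranks and the multipliers, together with the rapid decay of $Ee^{i\omega T}$.

For small $\iota$, Esseen's inequality with cutoff $n$ yields
$$\sup_y|P(D_n>y)-P(D>y)|=O(n^{-1/2-\kappa})$$
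for some $\kappa>0$. Since $EH(T_{(k)})=k/(B+1)$,
$$P(D>y)=1-EH(T_{(k)}+y)=\gamma-y\,EH'(T_{(k)})+O(y^2).$$
Taking $y=(\theta-\theta_0)/\sqrt n$ proves the expansion. Finally, $H'(T_{(k)})>0$ almost surely, because the law of $T_{(k)}$ is absolutely continuous with respect to that of $T$. □
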